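# How Many Exponential Autoregressive Models Can Fit One Time Series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-norm error of fitting $a\exp(kt)+b$ is quasiconvex in $k<0$, which justifies the TAC grid search. We show that, for exponential autoregressive models of order $p$, quasiconvexity holds for all series only when $p=1$. For $p\ge2$ and $n\ge50p$ observations, the worst-case number of components of the set of optimal values of the single nonlinear parameter is $\exp(\Theta(p\log(n/p)))$. With $p$ in the input, the max-norm decision problem is NP-hard for series over a fixed finite set of integers, where the least squares one takes polynomial time. For large $p$, we also construct a periodic series that is an exact orbit for $p^{\Omega(\log p)}$ isolated values of the parameter.

## 1. Introduction

This paper has two aims. The first is to find how much of the max-norm theory of Cabello Sánchez, Fernández Torvisco and Arias [1] extends to time series. The second is to show that, for large orders, the obstruction persists without noise and in every norm.

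The exponential autoregressive (ExpAR) model of order $p$ is
$$x_t=\sum_{i=1}^p\big(c_i+\pi_ie^{-\gamma x_{t-1}^2}\big)x_{t-i}+\varepsilon_t,\qquad \gamma>0. \tag{1}$$
It is linear once $\gamma$ is fixed, and it has been fitted by a search over $\gamma$ since the work of Haggan and Ozaki [4].

Section 2 deals with orders one and two, and Section 3 with arbitrary orders and computational complexity. Section 4 covers the second aim. Section 5 gives an explicit example.

Given $x_1,\dots,x_n$, the *residuals* are the numbers $\varepsilon_t$, $p<t\le n$, defined by (1). Put
$$\mathcal E_\infty(\gamma)=\min_{c,\pi\in\mathbb R^p}\ \max_{p<t\le n}|\varepsilon_t|.$$
We call $\gamma$ *optimal* if it minimises $\mathcal E_\infty$ on $(0,\infty)$. Let $N(n,p)$ be the largest number of connected components of the set of optimal values, over all series of length $n$. Recall that a function on an interval is *quasiconvex* if its sublevel sets are intervals.

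For the pattern $a\exp(kt)+b$, quasiconvexity of the error was proved in [2], and it is the basis of the grid searches in [2,3]. In [1] it is shown that the best approximation is determined by four observations. That paper also applies TAC, with least squares, to a noise-free orbit of a generalised ExpAR model of order two. Its authors point out that their convergence proof does not cover this use.

Our main results, all for model (1), are the following.

- For $p=1$, $\mathcal E_\infty$ is quasiconvex. For $p=2$ there can be any finite number $m\ge2$ of optimal values, and no fixed number of residuals determines the least error (Propositions 1 and 2, Corollary 1).
- For $p\ge2$ and $n\ge50p$, $\log N(n,p)=\Theta(p\log(n/p))$, with absolute constants (Theorem 1).
- For series over a suitable fixed finite set of integers, with $p$ in the input, deciding whether a given error is attainable is NP-hard in the max-norm. It takes polynomial time for least squares (Theorem 2).
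- For large $p$, some periodic series is fitted exactly for $p^{\Omega(\log p)}$ isolated values of $\gamma$. Between them the error rises almost to that of the zero model (Theorem 3).

**Remark 1.** The closest earlier work concerns unstructured problems. Polytopes with large plane shadows are constructed in [5]. NP-hardness is known for quadratic programs with one nonconvex direction [6] and for linear programs depending on one parameter [7,8]. Lemma 3 is a variant of these ideas and of the reflections in [9]. Lemma 4 combines Carstensen's parametric shortest paths [10,11] with Valiant's expression of path sums as determinants [12]. Short expressions with superpolynomially many real zeros also arise in [13]. The difficulty here is that one scalar sequence supplies the responses, the exponents and all the shifted rows of the design matrix. We know of no earlier bounds of this kind for (1).

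Throughout, we write
$$f_i(s)=c_i+\pi_ie^{-\gamma s},\qquad P(z)=\sum_{i=1}^pz_if_i(z_1^2),\qquad z^t=(x_{t-1},\dots,x_{t-p}).$$
Thus $\varepsilon_t=x_t-P(z^t)$, and $P(-z)=-P(z)$.

## 2. Small orders

We begin with order one, which is a weighted form of the problem in [2]. Lemma 1 then turns inequalities into time series, Lemma 2 produces a parabola from $\gamma$, and Lemma 3 folds that parabola. These tools settle quasiconvexity for order two, and we use them again in Section 3.

**Proposition 1.** *If $p=1$, then $\mathcal E_\infty$ is quasiconvex on $(0,\infty)$.*

*Proof.* Fix $r\ge0$. Residuals with $x_{t-1}=0$ do not depend on the parameters. The remaining inequalities $|\varepsilon_t|\le r$ say that $f_1(s)\in I_s$ for finitely many $s>0$, where the compact intervals $I_s$ do not depend on $\gamma$. We may assume that they are nonempty.

Each $s$ defines a strip in the $(c_1,\pi_1)$ plane, and any two strips meet. The strips for $s<s'<s''$ meet if and only if $(1-\theta)I_s+\theta I_{s''}$ meets $I_{s'}$, where
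$$\theta=\frac{1-e^{-\gamma(s'-s)}}{1-e^{-\gamma(s''-s)}}\in(0,1).$$
This amounts to two linear inequalities in $\theta$. Moreover, $\theta$ has positive logarithmic derivative in $\gamma$, because $u/(e^{\gamma u}-1)$ decreases for $u>0$. So each triple is feasible on an interval of values of $\gamma$. By Helly's theorem, the sublevel set is empty or is the intersection of these intervals. ∎

A *condition* is an inequality $P(z)\ge b$ on the parameters. An inequality $\sum_i z_if_i(s)\ge b$ can be written as a condition in two cases:

- if $s>0$ and $z_1\ne0$, after multiplication by $\sqrt s/|z_1|$;
- if $s=0$ and $z_1=0$, after multiplication by any positive number.

An equality counts as two conditions. Given $\epsilon>0$, we associate words with conditions as follows.

**(a)** A single condition $P(z)\ge b$ with $\|z\|_\infty\le\frac12$ has the word $(z_p,\dots,z_1,1+\epsilon b)$. Its last position is *marked*.

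**(b)** Let $2K+3\le p$ and $|v_i|\le\frac12$. The family of conditions $P(z^{(k)})\ge b$, $0\le k<K$, where
$$z^{(k)}=(\underbrace{0,1,\dots,0,1}_{2k},0,v_1,v_2,v_3,v_4,0,\dots,0),$$
has the word $(1-\epsilon b)^{-1}(v_4,v_3,v_2,v_1,0,1,\dots,0,1)$, with $K$ ones. Their positions are marked and correspond, in order, to $k=0,\dots,K-1$.

The *series of a system* of such conditions and families is the concatenation of its words, each preceded by $p$ zeros. Each word contributes at most $2p+1$ terms. We always assume $|\epsilon b|\le\frac14$ for every $b$ in the system.

**Lemma 1.** *Let $P$ correspond to $(\gamma,c,\pi)$, and consider the residuals of the model $(\gamma,\epsilon c,\epsilon\pi)$ on the series of a system.*

1. *A condition holds if and only if the residual at its marked position is at most $1$.*
2. *If $\epsilon|P(z^t)|\le\frac14$ for all $t$, then all residuals are at least $-1$, and the unmarked ones are at most $1$.*
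3. *Suppose that the system contains an equality of type (a), and that it is solvable in $(c,\pi)$ exactly for $\gamma$ in a finite nonempty set $\Gamma$. Then, for small $\epsilon$, $\min\mathcal E_\infty=1$ and $\Gamma$ is the set of optimal values.*

*Proof.* In case (a), the marked residual is $1+\epsilon(b-P(z))$. In case (b), the window is $z^{(k)}/(1-\epsilon b)$. Its first coordinate is zero, so the residual is $(1-\epsilon P(z^{(k)}))/(1-\epsilon b)$. This proves 1.

Unmarked terms have modulus at most $\frac23$, and marked terms lie in $[\frac34,\frac43]$. This gives 2.

The two marked residuals of an equality add up to $2$, so $\mathcal E_\infty\ge1$. By 1, $\mathcal E_\infty(\gamma)>1$ outside $\Gamma$. Choose one solution for each $\gamma\in\Gamma$. Since $|P(z^t)|\le\frac43\sum_i(|c_i|+|\pi_i|)$, item 2 applies to all of them for small $\epsilon$. ∎

**Lemma 2.** *Let $s_j=s_0+j\ell$, with $s_0\ge0$ and $\ell>0$. For each $\gamma>0$ there are unique functions $g,h$ of the form $c+\pi e^{-\gamma s}$ with*
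$$g(s_1)=-3,\quad g(s_2)=-4,\quad h(s_2)=-10,\quad h(s_4)=-11. \tag{2}$$
*With $\xi_1=e^{\gamma\ell}-3$, they satisfy $g(s_0)=\xi_1$ and $1+h(s_0)-6g(s_0)=\xi_1^2$.*

*Proof.* Two values determine such a function $f$, and
$$f(s_0)-f(s_j)=e^{j\gamma\ell}\big(f(s_j)-f(s_{2j})\big). \tag{3}$$
Hence $g(s_0)=e^{\gamma\ell}-3$ and $h(s_0)=e^{2\gamma\ell}-10$. ∎

Fix an integer $m\ge2$ and put $a_j=-1+2j/m$ for $0\le j\le m$. Let $F:[-1,1]\to[-1,1]$ be the piecewise linear interpolant of $F(a_j)=(-1)^j$. For real unknowns $X_k,Y_k$, write $Q_k(a)=Y_k-2aX_k+a^2$ and consider the linear inequalities
$$Q_{k+1}\big((-1)^j\big)\le m^2Q_k(a_j),\qquad 0\le j\le m. \tag{$L_k$}$$

**Lemma 3.** *Let $\xi_1\in[-1,1]$, $\xi_{k+1}=F(\xi_k)$ and $(X_1,Y_1)=(\xi_1,\xi_1^2)$.*

1. *The choice $(X_k,Y_k)=(\xi_k,\xi_k^2)$ satisfies $(L_k)$ for all $k\ge1$.*
2. *Every solution of $(L_1),\dots,(L_K)$ satisfies $Q_k(a)\le(\xi_k-a)^2$ for $|a|\le1$ and $1\le k\le K+1$.*
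3. *A solution with $X_{K+1}=Y_{K+1}=0$ exists if and only if $\xi_1=-1+(2l-1)/m^K$ for some $l\in\{1,\dots,m^K\}$.*

*Proof.* The slopes of $F$ are $\pm m$, so $|\xi_{k+1}-(-1)^j|\le m|\xi_k-a_j|$. This proves 1.

Equality holds for two consecutive nodes enclosing $\xi_k$, and their indices have opposite parities. So, if 2 holds for $k$, then $(L_k)$ gives $Q_{k+1}(a)\le(\xi_{k+1}-a)^2$ at $a=\pm1$. The difference of the two sides is affine in $a$, and 2 follows by induction.

If $X_{K+1}=Y_{K+1}=0$, item 2 gives $1\le(\xi_{K+1}\pm1)^2$, which forces $\xi_{K+1}=0$. Conversely, if $\xi_{K+1}=0$, item 1 provides such a solution. Finally, the $K$-th iterate of $F$ maps each of $m^K$ equal subintervals affinely onto $[-1,1]$, so its zeros are their midpoints. ∎

**Proposition 2.** *For $p,m\ge2$, some series of length $(2p+1)(m+11)$ has exactly $m$ optimal values.*

*Proof.* Take $s_0=0.07^2$ and $\ell=0.012$, so that $(s_1,s_2,s_4)=(0.13^2,0.17^2,0.23^2)$. Put
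$$g=f_1,\qquad h=f_1+f_2,\qquad X_1=g(s_0),\qquad Y_1=1+h(s_0)-6g(s_0).$$
Impose (2), $|X_1|\le1$, and $(L_1)$ with $X_2=Y_2=0$. The last inequalities are $Q_1(a_j)\ge m^{-2}$, that is,
$$f_2(s_0)-(5+2a_j)f_1(s_0)\ge m^{-2}-1-a_j^2. \tag{4}$$
In each of these $m+11$ inequalities, the coefficient of $f_1$ is nonzero and has the largest modulus. So they become conditions of type (a). By Lemmas 2 and 3, the system is solvable for exactly $m$ values of $\gamma$. Apply Lemma 1. ∎

The reduction to four observations in [1] also has no analogue.

**Corollary 1.** *For $p=2$ and every $m\ge2$, there is a series with $\inf\mathcal E_\infty>1$ in which any $m$ residuals can simultaneously be given modulus at most $1$.*

*Proof.* Replace $m^{-2}$ by $2m^{-2}$ in (4). Any $m$ positions omit the marked position of one of the $m+1$ inequalities (4), say the $j$-th. The parameters with $\xi_1=a_j$ satisfy all the other conditions. For small $\epsilon$, Lemma 1 gives the second assertion.

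If $\inf\mathcal E_\infty\le1$, some sequence of parameters satisfies all the conditions up to $o(1)$. By (3) and the bound on $X_1$, the numbers $e^{\gamma\ell}$ stay bounded. Hence $X_1=\xi_1+o(1)$ and $Y_1=\xi_1^2+o(1)$. A limit point of $\xi_1$ then lies in $[-1,1]$ at distance at least $\sqrt2/m$ from every $a_j$, which is impossible. ∎

## 3. General orders

Folding $K$ times gives $m^K$ optimal values. One word for each inequality would require about $p^2m$ observations when $K$ is proportional to $p$. Proposition 3 needs only $O(pm)$, because a word of type (b) imposes an inequality at every stage as it moves through the lags. Proposition 4 gives the upper bound, and the two yield Theorem 1.

**Proposition 3.** *Let $p\ge5$, $m\ge2$ and $K=\lfloor(p-3)/2\rfloor$. Some series of length at most $(2p+1)(2m+16)$ has exactly $m^K$ optimal values.*

*Proof.* Take $s_0=0$ and $\ell=1/16$. Write $u_i=f_i(0)$ and
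$$X_k=u_{2k+3}/8,\qquad Y_k=1+u_2+u_4+\dots+u_{2k}\qquad(0\le k\le K).$$
Set $X_{K+1}=Y_{K+1}=0$, $g=f_5/8$ and $h=f_2+6g$. Impose:

- $f_1(s_1)=f_1(s_2)=0$, which forces $f_1\equiv0$;
- the equalities (2), written for $f_1+g$ and $f_1+h$;
- $|X_1|\le1$ and $(L_K)$;
- $(L_0),\dots,(L_{K-1})$.

The first two items give $12$ conditions of type (a), since $\sqrt{s_4}=\frac12$. The third involves only $s=0$ and does not involve $f_1$, so it gives $m+3$ more.

For $k<K$, dividing the $j$-th inequality of $(L_k)$ by $m^2-1$ turns it into
$$u_2+u_4+\dots+u_{2k}+\sum_{i=1}^4v_iu_{2k+1+i}\ge\frac{1-m^2a_j^2}{m^2-1}-1,$$
where
$$v=\frac1{m^2-1}\Big(-1,\,-\frac{m^2a_j}4,\,0,\,\frac{(-1)^j}4\Big).$$
Here $|v_i|\le\frac13$, and neither $v$ nor the right side depends on $k$. So the fourth item consists of $m+1$ families of type (b). There are $2m+16$ words in all.

Every solution has $(X_1,Y_1)=(\xi_1,\xi_1^2)$ by Lemma 2. By Lemma 3, $\xi_1$ is one of the $m^K$ midpoints.

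Conversely, given a midpoint $\xi_1$, take $\gamma=\ell^{-1}\log(\xi_1+3)$ and $f_1=0$, and determine $f_2,f_5$ from (2). Choose the other $f_i$ constant, so that $X_0=0$ and $(X_k,Y_k)=(\xi_k,\xi_k^2)$ for $2\le k\le K$. Then $(L_1),\dots,(L_K)$ hold by Lemma 3. Also $(L_0)$ holds, because $Q_1(\pm1)\le4\le m^2Q_0(a_j)$. Lemma 1 finishes the proof. ∎

**Proposition 4.** *For $n>p$, every sublevel set of $\mathcal E_\infty$ has at most $(2en/p)^{2p+1}$ components.*

*Proof.* The inequality $\mathcal E_\infty(\gamma)\le r$ says that a linear system $A(\gamma)u\le b$, with $2(n-p)$ rows and $2p$ unknowns, is feasible. A feasible system has a basic solution. By Cramer's rule, feasibility is therefore determined by the signs of the minors of $[A\,|\,b]$.

There are $\binom{2n+1}{2p+1}$ minors, including the empty one. Each row is affine in one exponential $e^{-\gamma s}$, so each minor is a combination of at most $2^{2p+1}$ exponentials. It vanishes identically or has fewer than $2^{2p+1}$ zeros.

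If the nonzero minors have $Z$ positive zeros in total, the sublevel set is a union of some of these points and of the intervals they delimit. Its number of components is at most
$$Z+1\le2^{2p+1}\binom{2n+1}{2p+1}\le(2en/p)^{2p+1}.\qquad∎$$

**Theorem 1.** *Let $p\ge2$, $n\ge50p$ and $K=\max\{1,\lfloor(p-3)/2\rfloor\}$. Then*
$$\Big\lfloor\frac n{25p}\Big\rfloor^K\le N(n,p)\le\Big(\frac{2en}p\Big)^{2p+1}.$$
*In particular, $\log N(n,p)=\Theta(p\log(n/p))$ uniformly in this range.*

*Proof.* Take $m=\lfloor n/(25p)\rfloor\ge2$. The series of Propositions 2 and 3 have length at most $25pm$. Adding zeros at the beginning does not change $\mathcal E_\infty$. The upper bound is Proposition 4, and the last assertion follows from $K\ge p/6$. ∎

Many optimal values need not make it hard to find one. The next result addresses that question.

**Theorem 2.** *There are absolute positive integers $M,H$ with the following properties, for inputs consisting of an order $p$ and an integer series with $|x_t|\le M$.*

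1. *It is NP-hard to decide whether $\mathcal E_\infty(\gamma)\le H$ for some $\gamma>0$.*
2. *Given a rational $r$, one can decide in polynomial time whether $\sum_t\varepsilon_t^2\le r$ for some model (1).*

*Proof.* Consider a 3-SAT formula in $K$ variables. Take $p=2K+1$, $m=8$, $s_0=49\lambda^2$ and $\ell=120\lambda^2$, with $\lambda>0$ to be fixed. Put
$$X_k=f_{2k}(s_0),\qquad Y_k=1+f_{2k+1}(s_0),\qquad g=f_2,\qquad h=f_3+6f_2.$$
Impose (2), $|X_1|\le1$ and $(L_1),\dots,(L_{K-1})$. Represent the $k$-th variable by $Q_k(-1)$ and its negation by $Q_k(1)$. For each clause, require the sum of its three representatives to be at least $49/16$.

In any solution, each clause has a representative greater than $1$. By Lemma 3, $Q_k(-1)>1$ implies $\xi_k>0$, and $Q_k(1)>1$ implies $\xi_k<0$. So the signs of the $\xi_k$ give a satisfying assignment.

Conversely, $F$ maps each of $[\frac34,1]$ and $[-1,-\frac34]$ onto $[-1,1]$. Given a satisfying assignment, we can therefore choose $\xi_1$ so that $\xi_k$ lies in the first interval for true variables and in the second for false ones. Determine $\gamma,f_2,f_3$ by Lemma 2, and take $f_4,\dots,f_p$ constant with $(X_k,Y_k)=(\xi_k,\xi_k^2)$. All representatives are nonnegative, and those of true literals are at least $49/16$. The coefficients of $f_2,\dots,f_p$ are bounded by an absolute constant, since those of $g,h$ are continuous functions of $\xi_1\in[-1,1]$.

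Now impose $f_1(s_1)=f_1(s_2)=0$, and add $f_1$, at the relevant $s$, to every other inequality. The coefficients come from a fixed finite set of rationals, and $\sqrt s\in\{7\lambda,13\lambda,17\lambda,23\lambda\}$. So a small absolute rational $\lambda$ makes all the inequalities conditions of type (a).

Each word has at most eight nonzero terms, and each window meets at most one word. Hence an absolute rational $\epsilon$ suffices in item 2 of Lemma 1. The formula is then satisfiable if and only if $\mathcal E_\infty\le1$ somewhere. The series takes values in a fixed finite set of rationals. Multiplying it by a common denominator $H$ replaces $\mathcal E_\infty(\gamma)$ by $H\mathcal E_\infty(H^2\gamma)$. This proves 1.

For 2, the design matrix $A$ has entries that are integer polynomials of degree at most $M^2$ in $\omega=e^{-\gamma}\in(0,1)$. Let $y$ be the response vector. Let $S_k(B)$ be the sum of the squared $k\times k$ minors of $B$, which is, up to sign, a coefficient of the characteristic polynomial of $B^{\mathsf T}B$.

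The rank of $A$ is $k$ exactly when $S_k(A)>0=S_{k+1}(A)$. In that case, the Gram determinant formula for distance shows that the least residual sum of squares is $S_{k+1}([A\,|\,y])/S_k(A)$. These polynomials in $\omega$ have polynomial degree and are computable in polynomial time. So, for each $k$, the question is one of univariate sign determination, which takes polynomial time [14, Chapter 10]. ∎

**Remark 2.** For fixed $p$, Theorem 1 leaves the exponent of $n$ between $K$ and $2p+1$. It also gives no lower bound on how far the error rises between optimal values. The next section obtains nearly the largest possible rise, with fewer optimal values.

## 4. Periodic series

We now look for series with many exact fits. Lemma 1 is of no use here, because it relies on most residuals having room to move. Instead, Lemma 4 constructs a special determinant with many sign changes, and Proposition 5 places it inside the equations of a periodic orbit.

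An *exponential commutator* is a square matrix $C(\mu)$ with entries
$$C_{ij}(\mu)=\alpha_{ij}\big(e^{-\mu\sigma_i}-e^{-\mu\sigma_j}\big),\qquad \alpha_{ij}\in\mathbb R,\ \sigma_i>0.$$
We say that it has *$R$ regular sign changes* if both of the following hold:

- $\det C$ has alternating nonzero signs at some points $0<\mu_0<\dots<\mu_R$;
- for some $i_0,j_0$, the minor omitting row $i_0$ and column $j_0$ has no zero on $(0,\infty)$.

We use the following result of Carstensen [10], in the form given by [11, Theorem 1 and its proof]. *For every large $\nu$, there is a directed acyclic graph with at most $\nu$ vertices and edge lengths $a_e+b_e\lambda$ for which $\nu^{\Omega(\log\nu)}$ different source–sink paths are each the unique shortest path for some $\lambda$.*

**Lemma 4.** *For large $\nu$, some exponential commutator of size at most $4\nu^2$ has $\nu^{\Omega(\log\nu)}$ regular sign changes.*

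*Proof.* Take such a graph, with source $o$ and sink $o'$, and discard everything outside the source–sink paths. List one value of $\lambda$ for each distinguished path, in increasing order. After translating $\lambda$, these values are positive.

Give the edges independent random signs $\chi_e$. Two different paths have opposite sign products with probability $\frac12$. Fix signs for which this happens for at least half of the consecutive pairs in the list.

Subdivide each edge $e$ by a node, also called $e$. Take $S>\max|b_e|$ and $T>0$. For original vertices $v$ and edges $e$, put
$$d_v=1,\qquad \rho_v=e^{-S\mu},\qquad w_v=1,$$
$$d_e=e^{-2S\mu},\qquad \rho_e=e^{-(S-b_e)\mu},\qquad w_e=\chi_ee^{-Ta_e}.$$
For $\mu>0$, no $\rho$ equals any $d$.

Define a matrix $B$ indexed by all the nodes. For $v\ne o$, let $B_{vv}=\rho_v-d_v$, and let $B_{vu}=-w_v(\rho_v-d_u)$ for each arc $u\to v$. Let $B_{oo'}=\rho_o-d_{o'}$. All other entries are zero.

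Deleting row and column $o$ leaves a matrix $B'$ that is triangular in a topological order and has nonzero diagonal. Let $\phi$ be the vector with $\phi_o=1$ that is annihilated by all rows other than row $o$. Then
$$\det B=(\rho_o-d_{o'})\det B'\cdot\phi_{o'}.$$
Forward substitution expresses $\phi_{o'}$ as a sum of products over the source–sink paths. An edge $e$, together with its head, contributes the factor
$$w_e\,\frac{\rho_e-1}{\rho_e-e^{-2S\mu}}\cdot\frac{e^{-S\mu}-e^{-2S\mu}}{e^{-S\mu}-1}=w_ee^{-b_e\mu}(1+o(1))\qquad(\mu\to\infty).$$
Take $\mu=T\lambda$, with $\lambda$ in our list. For large $T$, the unique shortest path dominates the sum and determines its sign. This gives the required sign changes of $\det B$.

Finally, put
$$C=e^{-\mu}\begin{pmatrix}0&B\\ \operatorname{diag}(d_v-\rho_v)&0\end{pmatrix}.$$
This is an exponential commutator, with exponentials $e^{-\mu}\rho_v$ on the first copy of the nodes and $e^{-\mu}d_v$ on the second. Up to continuous factors without zeros, its determinant is $\det B$ and one of its cofactors is $\det B'$. ∎

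**Proposition 5.** *Suppose that an exponential commutator of size $k$ has $R$ regular sign changes. Let $p\ge18k^3$ and $0<\delta<1$. There are a series of period $2p+1$, with $\max|x_t|=1$, and points*
$$0<\gamma_0'<\gamma_1<\gamma_1'<\dots<\gamma_R<\gamma_R'$$
*such that $\mathcal E_\infty(\gamma_l)=0$ and $\mathcal E_\infty(\gamma_l')>1-\delta$ for every $n\ge3p+1$. Moreover, $\mathcal E_\infty$ has finitely many zeros.*

*Proof.* **The series.** Index $C$ by $J=\{4kl^2+2l:1\le l\le k\}$. These are even numbers in $[6,p/3]$. Their nonzero differences are distinct, since a difference determines $l-l'$ by reduction modulo $4k$, and then determines $l+l'$.

Read time indices modulo $2p+1$, and let $\mathbf e_t$ denote the coordinate vectors. Put $q=p-1$, and let $\kappa,\eta,\epsilon$ be small positive numbers. Define
$$y_{q+i-j}=\alpha_{ij}\quad(i,j\in J,\ i\ne j),\qquad y_{2p+1-j_0}=\kappa,$$
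with $y=0$ elsewhere. Let $\bar x=\mathbf e_0+\eta^2\mathbf e_q+\eta^3y$. Then
$$Z:=\{t:\bar x_{t-1}\ne0\}\subset\{1\}\cup\{p+i-j:i,j\in J\}\cup\{2p+2-j_0\}.$$
By size and parity, $Z$ contains none of $0$, $2p$, $j$ and $q+j$, for $j\in J$.

Put $\tau_j=\tau_{q+j}=\sigma_j$ for $j\in J$. For the other $t\notin Z$, put $\tau_t=0$ if $0\le t\le p$, and $\tau_t=1$ if $p<t\le2p$. Define
$$x_{t-1}=\begin{cases}\bar x_{t-1},&t\in Z,\\ \epsilon\sqrt{\tau_t},&t\notin Z,\end{cases}\qquad d_t=\begin{cases}0,&t\in Z,\\ e^{-\mu\tau_t},&t\notin Z,\end{cases}\qquad \gamma=\frac\mu{\epsilon^2}.$$

Let $J'=\{2,\dots,p\}\setminus J$. We claim that
$$d_{q+j}=d_j\quad(j\in J),\qquad d_{q+j}\ne d_j\quad(j\in J'). \tag{5}$$
The first part holds by definition. For $j\in J'$, we have $d_j\in\{0,1\}$ and $d_{q+j}\in\{0,e^{-\mu}\}$, so we need only exclude that both vanish. If $j\in Z$, then $j\ge2p/3$ and $j\equiv p\pmod2$. So $q+j$ is odd and greater than $4p/3$, and hence is not in $Z$.

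**The equations.** Let $U$ be the circulant matrix $U_{ti}=x_{t-i}$, which is close to the identity. Let $D=\operatorname{diag}(e^{-\gamma x_{t-1}^2})$. Extend $c,\pi$ by zero outside $\{1,\dots,p\}$. The vector of residuals over one period is
$$U\big(\mathbf e_0-c-U^{-1}DU\pi\big).$$

Take the submatrix of $U^{-1}DU$ with rows $0,p+1,\dots,2p$ and columns $1,\dots,p$. Divide column $1$ by $\epsilon$, the columns in $J'$ by $\eta^2$, and those in $J$ by $\eta^3$. Call the result $G$. Since $c$ can cancel the omitted rows, an exact fit exists if and only if $\mathbf e_0$ belongs to the range of $G$.

Let $\Delta_t$ be the maximal minor of $G$ omitting row $t$. With suitable signs, these minors form a vector orthogonal to the range. Whenever this vector is nonzero, the range is exactly its orthogonal hyperplane, and therefore
$$\mathcal E_\infty(\gamma)=0\iff\Delta_0=0,\qquad \mathcal E_\infty(\gamma)\ge\frac{|\Delta_0|}{\|U^{-1}\|_\infty\sum_t|\Delta_t|}. \tag{6}$$

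**The limit.** Let $\epsilon\to0$ and then $\eta\to0$. All limits below are uniform for $\mu\in[\mu_0,\mu_R]$.

First, $D\to D_0=\operatorname{diag}(d_t)$, and the entries indexed by $Z$ decay faster than any power of $\epsilon$. Also $U\to U_0=I+\eta^2\Sigma+\eta^3V$, where $\Sigma$ and $V$ are the circulants of $\mathbf e_q$ and $y$. We have
$$U_0^{-1}D_0U_0=D_0+\eta^2(D_0\Sigma-\Sigma D_0)+\eta^3(D_0V-VD_0)+O(\eta^4).$$
The diagonal term contributes nothing to our submatrix. The first column of $G$ consists of entries of $U^{-1}(D_{tt}x_{t-1}/\epsilon)_t$. By (5), $G$ thus tends to a matrix $G^0$ with the following columns:

- column $1$ has entries $\sqrt{\tau_t}\,d_t$, read as zero on $Z$;
- column $j\in J'$ has the single nonzero entry $d_{q+j}-d_j$, in row $q+j$;
- column $j\in J$ has entries $(d_t-d_j)y_{t-j}$.

In particular, rows $q+J$ and columns $J$ form the matrix $C$. For $j\in J$, we have $y_{2p-j}=0$, and $y_{2p+1-j}=0$ unless $j=j_0$. So row $2p$ has the single nonzero entry $e^{-\mu}$, in column $1$. Row $0$ has the single nonzero entry $\kappa(1-e^{-\mu\sigma_{j_0}})$, in column $j_0$.

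Put $W=e^{-\mu}\prod_{j\in J'}(d_{q+j}-d_j)$, which never vanishes. Expanding along the rows and columns with a single entry, the minors of $G^0$ satisfy
$$\Delta_0^0=\pm W\det C,\qquad \Delta^0_{q+i_0}=\pm\kappa(1-e^{-\mu\sigma_{j_0}})\,W\det C^{i_0j_0}\ne0,$$
where $C^{i_0j_0}$ omits row $i_0$ and column $j_0$. Every $\Delta_t^0$ with $t\ne0$ contains row $0$, and so is $O(\kappa)$.

**Conclusion.** Choose $\kappa$ so small that $|\Delta_0^0|>(1-\delta/2)\sum_t|\Delta_t^0|$ at every $\mu_l$. Then choose $\eta$, and finally $\epsilon$, sufficiently small. We obtain $\max|x_t|=1$, and $\Delta_{q+i_0}$ has no zero on $[\mu_0,\mu_R]$. Moreover, $\Delta_0$ alternates in sign at the $\mu_l$, and the lower bound in (6) exceeds $1-\delta$ there.

Set $\gamma_l'=\mu_l/\epsilon^2$. Between consecutive points, $\Delta_0$ vanishes, and (6) gives an exact fit. Finally, every exact fit requires $\Delta_0=0$. As $\Delta_0$ is a nonzero exponential sum in $\gamma$, it has finitely many zeros. ∎

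**Theorem 3.** *There are absolute constants $\beta>0$ and $p_0$ such that, for $p\ge p_0$ and $0<\delta<1$, some series of period $2p+1$ with $\max|x_t|=1$ satisfies (1) with all $\varepsilon_t=0$ for at least $p^{\beta\log p}$ isolated values of $\gamma$. These values can be chosen so that, for $n\ge3p+1$, $\mathcal E_\infty$ exceeds $1-\delta$ somewhere between any two of them.*

*Proof.* Apply Lemma 4 with $\nu=\lfloor(p/1152)^{1/6}\rfloor$, so that $18(4\nu^2)^3\le p$. Then apply Proposition 5. ∎

**Remark 3.** The zero model has error $1$ on this series, so the rise is nearly the largest possible. Exact fits are optimal in every norm, including the Euclidean one, and observing more periods does not distinguish them. These are worst-case examples: the coefficients may be very large, and we do not claim that the orbit is attracting or that $p^{\beta\log p}$ is sharp.

## 5. Examples

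We write out Proposition 2 for $p=2$, with $\epsilon=10^{-3}$. Put $\theta_j=0.07/(5+2a_j)$. The series consists of the following words, each preceded by $0,0$. A row with double signs gives two words.

| Requirement | Word |
|---|---|
| $g(s_1)=-3$ | $(0,\ \pm0.13,\ 1\mp0.00039)$ |
| $g(s_2)=-4$ | $(0,\ \pm0.17,\ 1\mp0.00068)$ |
| $h(s_2)=-10$ | $(\pm0.17,\ \pm0.17,\ 1\mp0.0017)$ |
| $h(s_4)=-11$ | $(\pm0.23,\ \pm0.23,\ 1\mp0.00253)$ |
| $-1\le X_1\le1$ | $(0,\ \pm0.07,\ 0.99993)$ |
| (4), for $0\le j\le m$ | $(\theta_j,\ -0.07,\ 1+10^{-3}\theta_j(m^{-2}-1-a_j^2))$ |

To check $\epsilon$, put $u=e^{\gamma\ell}\in[2,4]$. The solutions of (2) are
$$g(s)=-3+\frac u{u-1}\big(u^{(s_1-s)/\ell}-1\big),\qquad h(s)=-10+\frac{u^2}{u^2-1}\big(u^{(s_2-s)/\ell}-1\big).$$
For $s\ge0$ they satisfy $|g|\le16$ and $|h|\le43$. Hence $|P(z^t)|<76$, and item 2 of Lemma 1 applies.

The least error is $1$, and it is attained exactly at
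$$\gamma=\frac{250}3\log\Big(2+\frac{2l-1}m\Big),\qquad l=1,\dots,m.$$
For $m=2$, this is a series of $65$ observations whose optimal values are approximately $76.36$ and $104.40$.
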